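# ON THE SHARP ORDER OF STABILITY OF OPTIMAL SOLUTIONS IN GENERIC FAMILIES OF SEMI-INFINITE PROGRAMS

Claude

*Autonomous unpublished manuscript*

We determine the order of stability of optimal solutions in generic smooth families of semi-infinite programs with $k$ parameters, the index set being a compact manifold with corners. The solutions are assumed to satisfy the Mangasarian-Fromovitz constraint qualification and either strong second-order sufficient conditions or quadratic growth with a unique multiplier. Pointwise Lipschitzian stability then fails only on a set of parameters of codimension at least three, and Hölder stability of order $a/(2a-1)$ fails only in codimension at least $3a$. Hence at every parameter value such solutions are stable of order $(\lfloor k/3\rfloor+1)/(2\lfloor k/3\rfloor+1)$. With two or more variables and an index set of positive dimension, these codimensions and exponents cannot be improved.

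**1. Introduction.** This paper is concerned with the family of programs

$$
(P_u)\qquad \min_{x\in\mathbb R^n} f(x,u)\quad\text{subject to } x\in\Phi(u)=\{x: h(x,u,\tau)\le 0,\ \tau\in T\}.
$$

The parameter $u$ ranges over $\mathbb R^k$, and $f$ and $h$ are of class $C^\infty$. The index set $T$ is a compact smooth submanifold with corners of a Euclidean space, for example an interval, a box or a sphere. We ask how fast an optimal solution $\bar x(u)$ of $(P_u)$ approaches an optimal solution $x_0$ of $(P_{u_0})$ as $u\to u_0$.

For finite $T$, the Mangasarian-Fromovitz constraint qualification and strong second-order sufficient conditions give $\|\bar x(u_0+td)-x_0\|=O(t)$ as $t\to0^+$ (Shapiro 1988, Gauvin and Janin 1988, Auslender and Cominetti 1990). Building on Shapiro and Bonnans (1992), Shapiro (1994a) extended this to semi-infinite programs under one more hypothesis: the linearized program must have an optimal solution which violates the constraints by only $O(t^2)$. He verified this bound when $h(x_0,u_0,\cdot)$ decreases quadratically away from the active indices. Quadratic decrease also underlies the reduction method (Hettich and Jongen 1977, Klatte 1992) and the standard applications of the later second-order theory to semi-infinite programs (Bonnans and Cominetti 1996, Bonnans, Cominetti and Shapiro 1998). Without such a hypothesis the general bound is $O(t^{1/2})$, and Lipschitzian stability can fail (Bonnans and Shapiro 2000, Chapter 4). For instance, the solution of

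$$
\min_{\xi,z}\ z+\tfrac12\xi^2\quad\text{subject to } -\tau^4+\xi\tau^2+t\tau\le z,\quad \tau\in[-1,1],
$$

has $\xi=-(t/6)^{2/3}$.

It is natural to ask whether such behavior can be removed by a small change of the data. The reduction method applies at the minimizers of a generic single program (Jongen and Zwier 1985). Jongen and Stein (1997) classified the generalized critical points of generic one-parameter families, extending the theory of Jongen, Jonker and Twilt (1986). With more parameters, active indices of arbitrarily high degeneracy become unavoidable (cf. Bryzgalova 1977), and we know of no classification. Even for finite $T$ the classical regularity conditions cannot be expected at every parameter value (Jiang, He, Hong and Zhang 2026).

We answer the stability question for all $k$ and $n$ without a classification. Consider solutions which satisfy the constraint qualification and one of the two second-order conditions of §2. We show that in a generic family, for every integer $a\ge1$,

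$$
\|\bar x(u)-x_0\|=O(\|u-u_0\|^{\gamma_a}),\qquad \gamma_a=\frac{a}{2a-1},
\tag{1.1}
$$

unless $u_0$ belongs to a set of dimension at most $k-3a$. This set is empty if $k<3a$. Thus the extra hypothesis of Shapiro (1994a) can be dropped outside a set of codimension three, and the following exponents are valid at *every* $u_0$.

| Number of parameters | 1, 2 | 3, 4, 5 | 6, 7, 8 | 9, 10, 11 | … |
|---|---|---|---|---|---|
| Exponent | $1$ | $2/3$ | $3/5$ | $4/7$ | … |

If $n\ge2$ and $\dim T\ge1$, neither the dimensions nor the exponents can be improved. As in Shapiro (1994a), the point $u_0$ in (1.1) is fixed and the constant may depend on it.

The usual route to Lipschitzian stability, an upper estimate of the optimal value with remainder $O(t^2)$, is already closed for $k=2$. Indeed, minimize $z$ subject to $-\tau^4+u_1\tau+u_2\tau^2\le z$, $\tau\in[-1,1]$. At $u=(t,0)$ the optimal value is $3(t/4)^{4/3}$, although the solution is Lipschitzian stable.

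We therefore proceed differently. In §2 we follow an unstable solution along a semialgebraic curve and show that instability forces algebraic relations among the Taylor coefficients of the data. In §3 we count these relations and prove the main result. Sharpness is established in §4.

Throughout, $\nabla$ denotes the gradient with respect to $x$ unless a subscript is shown, and $D$ denotes differentiation with respect to the index variable. We write $\phi\lesssim\psi$ for $\phi=O(\psi)$, and $\phi\asymp\psi$ if both $\phi\lesssim\psi$ and $\psi\lesssim\phi$.

**2. Obstructions to stability of optimal solutions.** No genericity is assumed in this section. Let $x_0$ be a locally optimal solution of $(P_{u_0})$. We normalize $x_0=0$, $u_0=0$ and $f(0,0)=0$, and put $\Delta=\{\tau\in T:h(0,0,\tau)=0\}$. We suppose that the Mangasarian-Fromovitz constraint qualification holds: there is a vector $\bar y$ with

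$$
\bar y\cdot\nabla h(0,0,\tau)<0\quad\text{for all }\tau\in\Delta .
\tag{2.1}
$$

We also impose the following assumption. It will be seen to hold everywhere in a generic family.

ASSUMPTION F (FINITE ORDER). *The set $\Delta=\{\tau_1,\dots,\tau_p\}$ is finite, and there are $\alpha>0$ and an integer $q\ge2$ such that $h(0,0,\tau)\le-\alpha\|\tau-\tau_i\|^q$ for each $i$ and all $\tau\in T$ near $\tau_i$.*

Choose coordinates centered at $\tau_i$ in which $T$ is a product of lines and half-lines. We call the corresponding coordinates *free* and *sign-constrained*. At $\tau_i$ the derivative of $h(0,0,\cdot)$ is zero in each free coordinate and nonpositive in each sign-constrained one. If such a derivative is negative, then $h$ is locally decreasing in that coordinate. We may then set the coordinate to zero without changing the feasible sets near $(x,u)=0$.

The remaining coordinates $v$ range over a cone $K_i=\mathbb R^{e_i}\times\mathbb R_+^{b_i}$. Write $h_i(x,u,v)$ for $h$ in these coordinates. For small $r_0>0$, the feasible sets are described near $(x,u)=0$ by

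$$
h_i(x,u,v)\le0,\qquad v\in K_i,\quad\|v\|\le r_0,\quad i=1,\dots,p.
\tag{2.2}
$$

Put

$$
H_i(v)=h_i(0,0,v),\qquad A_i(v)=\nabla h_i(0,0,v).
$$

Then $H_i(0)=0$ and $DH_i(0)=0$.

Let $L(x,\lambda,u)=f(x,u)+\sum_i\lambda_ih_i(x,u,0)$. By (2.1) and the first-order necessary conditions (Pshenichnyi 1971), the set of multipliers

$$
\Lambda_0=\Big\{\lambda\in\mathbb R^p_+:\nabla f(0,0)+\sum_i\lambda_iA_i(0)=0\Big\}
$$

is a nonempty polytope. Put $\ell(\lambda)=\nabla_uL(0,\lambda,0)$ and

$$
\pi(d)=\max_{\lambda\in\Lambda_0}\ell(\lambda)\cdot d,\qquad d\in\mathbb R^k,
$$

and let $\Lambda_1(d)$ be the face of $\Lambda_0$ on which this maximum is attained. The critical cone is

$$
C_0=\{y:y\cdot\nabla f(0,0)=0,\ y\cdot A_i(0)\le0,\ i=1,\dots,p\}.
$$

Either of the following second-order conditions will suffice.

ASSUMPTION B (IN THE DIRECTION $d$). *For every nonzero $y\in C_0$,*

$$
\max_{\lambda\in\Lambda_1(d)}y\cdot\nabla^2L(0,\lambda,0)y>0 .
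$$

ASSUMPTION Q. *The set $\Lambda_0$ is a singleton, and $f(x,0)\ge\alpha\|x\|^2$ for some $\alpha>0$ and all $x\in\Phi(0)$ near $0$.*

Assumption B is Assumption B′ of Shapiro (1994a) for the ray $u=td$. It contains the standard second-order sufficient conditions and therefore also implies quadratic growth. Assumption Q allows the growth to come from the curvature of the feasible set, as happens in linear semi-infinite programs.

Call a direction $d\ne0$ *admissible* if Assumption Q holds or Assumption B holds in the direction $d$. We say that $x_0$ is *stable of order* $\gamma$ if

$$
\|x_\nu-x_0\|=O(\|u_\nu-u_0\|^\gamma)
$$

whenever $u_\nu\to u_0$, the vectors $u_\nu-u_0$ are admissible, and $x_\nu\to x_0$ are optimal solutions of $(P_{u_\nu})$. Here $x_\nu$ need only be optimal relative to a neighborhood of $x_0$ independent of $\nu$.

We use the following standard facts about semialgebraic sets (Bochnak, Coste and Roy 1998).

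- Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic multifunction has a semialgebraic selection on its domain.
- Every point in the closure of a semialgebraic set is the limit, as $s\to0^+$, of a semialgebraic curve in the set.
- A semialgebraic function $\phi(s)$ is given for small $s>0$ by a convergent Puiseux series. In particular it is smooth and monotone there, and

$$
|\phi(\theta s)|\asymp|\phi(s)|\quad\text{for every fixed }\theta\in(0,1].
\tag{2.3}
$$

Fix an integer $a\ge1$. Let $\hat f$ and $\hat h_i$ be the Taylor polynomials of $f$ and $h_i$ at the origin, in all variables, of degree $\max\{3q,4a\}$. For $c\ge0$ and small $r_1>0$ consider the model

$$
(\hat P^c_u)\qquad\min_{\|x\|\le r_1}\ \hat f(x,u)-c\|x\|^2\quad\text{subject to (2.2) with }\hat h_i\text{ in place of }h_i .
$$

It has the same $\Lambda_0$, $\ell$ and $C_0$ as the original program. The term $-c\|x\|^2$ rewards displacement. This makes the model at least as unstable as $(P_u)$, and it makes the displacement visible in the optimal value.

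LEMMA 2.1. *Suppose that (2.1) and Assumption F hold and that $x_0$ is not stable of order $\gamma_a$. Then there are $c>0$ and semialgebraic curves $u(s)\neq0$ and $x(s)$, tending to $0$ as $s\to0^+$, such that $x(s)$ solves $(\hat P^c_{u(s)})$ and the functions*

$$
t=\|u\|,\qquad\rho=\|x\|,\qquad\psi=\hat f(x,u)-c\|x\|^2-\pi(u)
$$

*satisfy*

$$
t^a=o(\rho^{2a-1}),\qquad\rho^2\lesssim|\psi|.
\tag{2.4}
$$

*In particular $t=o(\rho)$. Moreover, either $\Lambda_0$ is a singleton or $\psi(s)\ge0$ for small $s$.*

PROOF. Take sequences $u_\nu$, $x_\nu$ as in the definition of stability, with $\|x_\nu\|/\|u_\nu\|^{\gamma_a}\to\infty$. If Assumption Q holds, put $U=\mathbb R^k\setminus\{0\}$. Otherwise we may suppose that $\Lambda_1(u_\nu)$ is a fixed face $F$, and we put $U=\{d\neq0:\Lambda_1(d)=F\}$. In both cases $U$ is semialgebraic.

Let $\eta=\|x\|+\|u\|$. By Assumption F, if $r_0$ is small, every maximizer of $h_i(x,u,\cdot)$ or $\hat h_i(x,u,\cdot)$ on the index set in (2.2) satisfies $\|v\|^q\lesssim\eta$. The two maxima therefore differ by $O(\eta^3)$. By (2.1), a step of length $O(\eta^3)$ along $\bar y$ turns a feasible point of either program into a feasible point of the other. Also $f-\hat f=O(\eta^3)$.

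Consequently the model inherits quadratic growth: for suitable $\beta,r_1>0$, its feasible points at $u=0$ satisfy $\hat f(x,0)\ge2\beta\|x\|^2$. In the case of Assumption B we take $\beta$ so small that this assumption, for the face $F$, persists for all $c\le\beta$. By (2.1) the model has feasible points of norm $O(\|u\|)$. Hence for $0\le c\le\beta$ and small $u$ its optimal value is at most $O(\|u\|)$, and its optimal solutions exist and tend to $0$ with $u$.

Let $\hat x_\nu$ solve $(\hat P^{\beta/2}_{u_\nu})$ and put $\eta_\nu=\|x_\nu\|+\|\hat x_\nu\|+\|u_\nu\|$. Optimality of $x_\nu$ and of $\hat x_\nu$ gives

$$
f(x_\nu,u_\nu)\le\hat f(\hat x_\nu,u_\nu)+O(\eta_\nu^3),
$$

$$
\hat f(\hat x_\nu,u_\nu)-\tfrac\beta2\|\hat x_\nu\|^2\le f(x_\nu,u_\nu)-\tfrac\beta2\|x_\nu\|^2+O(\eta_\nu^3).
$$

Adding these and using $\|u_\nu\|=o(\|x_\nu\|)$, we get $\|x_\nu\|\lesssim\|\hat x_\nu\|$. The origin thus lies in the closure of the semialgebraic set

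$$
\{(u,x,\epsilon):u\in U,\ x\text{ solves }(\hat P_u^{\beta/2}),\ \|u\|^a\le\epsilon\|x\|^{2a-1}\}.
$$

Choose a semialgebraic curve in this set tending to the origin, and let $u(s)$ be its first component. For $c>\beta/2$, every solution of $(\hat P^c_u)$ has norm at least that of every solution of $(\hat P_u^{\beta/2})$, as is seen by adding the two optimality inequalities. The first relation in (2.4) therefore holds for every $c\in(\beta/2,\beta)$ and every choice of solutions.

We now choose $c$. Let $\psi_c(s)$ be the optimal value of $(\hat P^c_{u(s)})$ minus $\pi(u(s))$. This function of $(s,c)$ is semialgebraic, so $R(s,c,\psi_c(s))=0$ for some nonzero polynomial $R$. For all but finitely many $c$, the polynomial $R(\cdot,c,\cdot)$ is nonzero. For such $c$, if $|\psi_c(s)|\asymp s^\kappa$, then two distinct monomials $s^i\psi_c^j$ occurring in $R$ must have the same order in $s$. This leaves finitely many possibilities for $\kappa$. Hence there are $c<c'$ in $(\beta/2,\beta)$ with $|\psi_c|\asymp|\psi_{c'}|$. Let $x(s)$ be a semialgebraic selection of solutions of $(\hat P^c_{u(s)})$. Then

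$$
(c'-c)\rho^2\le\psi_c-\psi_{c'}\lesssim|\psi_c| ,
$$

which proves (2.4).

Finally, suppose that we are in the case of Assumption B, and let $y=\lim x(s)/\rho(s)$. Since $t=o(\rho)$, feasibility gives $y\cdot A_i(0)\le0$, and the bound on the optimal value gives $y\cdot\nabla f(0,0)\le0$. As $\Lambda_0\neq\emptyset$, we have $y\in C_0$. Take $\lambda\in F=\Lambda_1(u(s))$ for which the Hessian of the Lagrangian $\hat L$ of the model is positive at $y$. Then, for small $s$,

$$
\psi\ge\hat L(x,\lambda,u)-\pi(u)=\tfrac12\rho^2\,y\cdot\nabla^2\hat L(0,\lambda,0)y+o(\rho^2)\ge0.\qquad\square
$$

We next study the multipliers along the curve of Lemma 2.1. When working along this curve we write $f$, $h_i$, $H_i$, $A_i$ for the data of the model, with the term $-c\|x\|^2$ included in $f$.

The first-order necessary conditions provide at most $n$ indices $v_j(s)\in K_{i(j)}$ and multipliers $\mu_j(s)>0$ such that

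$$
h(x,u,v_j)=0,\qquad\nabla f(x,u)+\sum_j\mu_j\nabla h(x,u,v_j)=0 .
\tag{2.5}
$$

The subscript $i(j)$ is omitted from functions evaluated at $v_j$. We choose these objects semialgebraically, so their number and the labels $i(j)$ are constant for small $s$. The $\mu_j$ are bounded by (2.1), and $v_j\to0$. After replacing $s$ by a power of $s$, we may suppose that the $v_j$ are analytic at $s=0$. Define

$$
M_i=\sum_{i(j)=i}\mu_j,\qquad V_i=\sum_{i(j)=i}\mu_jv_j,\qquad S=\sum_j\mu_j\|v_j\|^2,\qquad E=\|V\|+S+\rho,
$$

where $V=(V_1,\dots,V_p)$. Expansion of (2.5) gives

$$
\nabla f(0,0)+\sum_iM_iA_i(0)+\sum_iDA_i(0)V_i=O(S+\rho).
\tag{2.6}
$$

The last estimate in the next lemma says that indices active at $\theta s$ are nearly active at $s$.

LEMMA 2.2. *Along the curve of Lemma 2.1,*

$$
\rho^2\lesssim tE,\qquad\sum_j\mu_j|H(v_j)|\lesssim tE,
\tag{2.7}
$$

*and for every fixed $\theta\in(0,1]$,*

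$$
\sum_j\mu_j(s)\,\big|h\big(x(s),u(s),v_j(\theta s)\big)\big|\lesssim t(s)E(s).
\tag{2.8}
$$

PROOF. By Hoffman's (1952) theorem, the distance to a nonempty polyhedron is bounded by a constant times the violation of its defining system. By (2.6), the point $\lambda(s)\in\Lambda_0$ nearest to $M(s)$ therefore satisfies $\|M-\lambda\|\lesssim E$. Hence

$$
\nabla_uf(x,u)+\sum_j\mu_j\nabla_uh(x,u,v_j)=\ell(\lambda(s))+O(E).
\tag{2.9}
$$

Write $\lambda(s)=\sum_\omega\chi_\omega(s)\,\omega$ as a convex combination of the vertices $\omega$ of $\Lambda_0$, with semialgebraic weights. The functions

$$
\epsilon_\omega(s)=\pi(u(s))-\ell(\omega)\cdot u(s)
$$

are semialgebraic and nonnegative, and they tend to zero. Thus $\epsilon_\omega'\ge0$ for small $s$.

For fixed $s$, the function $s'\mapsto h(x(s),u(s),v_j(s'))$ has a local maximum at $s'=s$. Differentiating the first equation in (2.5) therefore gives $\nabla h\cdot x'+\nabla_uh\cdot u'=0$ at $(x,u,v_j)$. By the second equation in (2.5) and by (2.9),

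$$
\psi'=-\sum_\omega\chi_\omega\epsilon'_\omega+O(E\|u'\|).
$$

The function $E$ is increasing and the components of $u$ are monotone, so $\int_0^sE\|u'\|\lesssim t(s)E(s)$. It follows that $\psi\le O(tE)$. If $\Lambda_0$ is a singleton, then $\epsilon_\omega=0$ and the bound is two-sided. Otherwise $\psi\ge0$ by Lemma 2.1. In both cases $\rho^2\lesssim|\psi|\lesssim tE$.

Uniformly in $v$ we have

$$
h(x,u,v)=H(v)+x\cdot A(v)+u\cdot\nabla_uh(0,0,v)+O(\rho^2).
\tag{2.10}
$$

Substitute $x=x(s)$, $u=u(s)$ and $v=v_j(\theta s)$, multiply by $\mu_j(\theta s)$, and sum over $j$. By (2.5) and (2.9) at $\theta s$, and by (2.3), the coefficients of $x$ and $u$ in the sum are

$$
-\nabla f(0,0)+O(\rho)\qquad\text{and}\qquad\ell(\lambda(\theta s))-\nabla_uf(0,0)+O(E).
$$

Put $W=\sum_j\mu_j|H(v_j)|$. Since $H(v_j)\le0$ and $x(s)$ is feasible, we obtain

$$
\sum_j\mu_j(\theta s)\big|h\big(x(s),u(s),v_j(\theta s)\big)\big|
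=W(\theta s)+\sum_\omega\chi_\omega(\theta s)\epsilon_\omega(s)+\psi(s)+O(tE).
$$

For $\theta=1$ the left-hand side is zero. The nonnegative functions $W$ and $\chi_\omega\epsilon_\omega$ are therefore $O(tE)$, which completes the proof of (2.7). By (2.3), applied to $W$, $\chi_\omega$ and $\mu_j$, the same identity now yields (2.8) for every fixed $\theta$. $\square$

We return to the original data. Consider the subspaces

$$
N_i=\{w\in\mathbb R^{e_i+b_i}:D^2H_i(0)w\ \text{is orthogonal to }\mathbb R^{e_i}\times\{0\}\}.
$$

THEOREM 2.1. *Suppose that (2.1) and Assumption F hold and that $x_0$ is not stable of order $\gamma_a$. Then there are a nonempty set $J\subset\{1,\dots,p\}$ and a unit vector $y$ with the following properties, where $X_J=\operatorname{span}\{A_i(0):i\in J\}$.*

(i) *The vector $\nabla f(0,0)$ belongs to $X_J$, and $y$ is orthogonal to $X_J$.*

(ii) *For some $i\in J$, along some sequence $v\to0$ in $K_i\setminus\{0\}$,*

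$$
H_i(v)=o(\|v\|^{2a})\qquad\text{and}\qquad y\cdot A_i(v)=o(\|v\|^a).
$$

(iii) *At least one of the following holds.*

- (α) *For some $i\in J$, $H_i(v)=o(\|v\|^{4a})$ along some sequence $v\to0$ in $K_i\setminus\{0\}$.*
- (β) *There are $w_i\in N_i$, $i\in J$, not all zero, such that $\sum_{i\in J}DA_i(0)w_i\in X_J$.*

PROOF. By the choice of the degree of the Taylor polynomials, it suffices to prove these properties for the model. Let $J$ be the set of labels $i(j)$, and let $y$ be the limit of $y(s)=x(s)/\rho(s)$. From $t=o(\rho)$ and (2.7) we get $\rho=o(E)$. Hence $J\ne\emptyset$ and

$$
E\lesssim\|V\|+S\lesssim\sum_j\mu_j\|v_j\|.
\tag{2.11}
$$

Passing to the limit in (2.6) gives $\nabla f(0,0)\in X_J$. Feasibility gives $y\cdot A_i(0)\le0$. For $i\in J$ the opposite inequality follows from $0=h(x,u,v_j)\le x\cdot A(v_j)+o(\rho)$. This proves (i).

By (2.11) there is a $j$ such that $\delta=\|v_j\|$ satisfies $E\lesssim\mu_j\delta$. Then (2.7) gives $\rho^2\lesssim t\delta$ and $|H(v_j)|\lesssim t\delta$. Together with (2.4), the first of these yields

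$$
t^{2a}=o\big((t\delta)^{2a-1}\big),\qquad t^a=o\big(\rho\,(t\delta)^{a-1}\big).
$$

That is,

$$
t=o(\delta^{2a-1}),\qquad t/\rho=o(\delta^{a-1}).
\tag{2.12}
$$

In particular $H(v_j)=o(\delta^{2a})$. Next, (2.8), (2.10) and (2.3) show that for every fixed $\theta\in(0,1]$,

$$
x(s)\cdot A(v_j(\theta s))+u(s)\cdot\nabla_uh(0,0,0)=O(t\delta)=o(\rho\delta^a).
$$

Let $\delta\asymp s^\kappa$, where $\kappa$ is a positive integer, and expand $A(v_j(s))=\sum_{l\ge0}A^{(l)}s^l$. After division by $\rho$, the last relation takes the form

$$
\phi(s)+\sum_{l=1}^{a\kappa}\big(y(s)\cdot A^{(l)}\big)s^l\theta^l=o(s^{a\kappa}),
$$

with $\phi$ independent of $\theta$. The left-hand side is a polynomial in $\theta$. Evaluating it at $a\kappa+1$ distinct points shows that each of its coefficients is $o(s^{a\kappa})$. Thus $y\cdot A^{(l)}=0$ for $1\le l\le a\kappa$, and also for $l=0$ by (i). Hence $y\cdot A(v_j)=o(\delta^a)$, which proves (ii).

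By semialgebraicity, either $\|V\|\lesssim S$ or $S=o(\|V\|)$.

In the first case $E\lesssim S$. Choose $j$ anew so that $\delta=\|v_j\|$ satisfies $E\lesssim\mu_j\delta^2$. Now (2.7) gives $\rho^2\lesssim t\delta^2$ and $|H(v_j)|\lesssim t\delta^2$. As in (2.12), $t=o(\delta^{4a-2})$, and (α) follows.

In the second case $S+\rho=o(\|V\|)$. Let $w=\lim V/\|V\|$. By (2.6) and (i), $\sum_iDA_i(0)w_i\in X_J$. Since $v_j$ maximizes $h(x,u,\cdot)$, the derivatives of this function in the free coordinates vanish at $v_j$. The free components of $D^2H(0)v_j$ are therefore $O(\|v_j\|^2+\rho)$. Those of $D^2H_i(0)V_i$ are then $O(S+\rho)=o(\|V\|)$. Thus $w_i\in N_i$, and (β) holds. $\square$

Property (ii) alone shows that $x_0$ is stable of order $\gamma_a$ if Assumption F holds with $q=2a$. For $a=1$ and Assumption B this recovers the conclusion of Shapiro (1994a) for smooth data with finitely many active indices and quadratic decrease. The rest of the theorem shows that a degenerate active index is not enough to destroy stability.

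**3. Stability in generic families of semi-infinite programs.** We now count the conditions in Theorem 2.1. All sets of polynomials below are semialgebraic. We use that such a set is a finite union of smooth manifolds, and that semialgebraic mappings do not raise dimension. The dimension of a set is at most the dimension of its image plus the largest dimension of a fiber. Finally, $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$ for nonempty $Z$ (Bochnak, Coste and Roy 1998).

The main difficulty is that the sequence in Theorem 2.1(ii) need not lie on a smooth curve. The following lemma avoids any parametrization of it. It is a real analogue of a familiar dimension bound for truncated arcs (cf. Denef and Loeser 1999).

LEMMA 3.1. *Let $Z\subset(0,\infty)\times\mathbb R^m$ be a semialgebraic set whose fibers $Z_s$ have dimension less than $m$. Consider the curves $z(s)=z_1s+\dots+z_as^a$ such that*

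$$
\liminf_{s\to0^+}s^{-a}\operatorname{dist}(z(s),Z_s)=0 .
$$

*For each $l\le a$, once $z_1,\dots,z_{l-1}$ are fixed, the possible values of $z_l$ form a set of dimension less than $m$.*

PROOF. The set of pairs $(s,w)$ with $s>0$ and $z_1s+\dots+z_{l-1}s^{l-1}+ws^l\in Z_s$ has dimension at most $m$. The point $(0,z_l)$ belongs to its closure but not to the set itself. $\square$

Let $K=\mathbb R^e\times\mathbb R^b_+$ and $m=e+b$. Among the polynomials on $\mathbb R^m$ of degree at most $N$, let $\mathcal G$ consist of those with $g(0)=0$, and $\mathcal H$ of those with $H(0)=0$ and $DH(0)=0$. For $H\in\mathcal H$ put

$$
R(H)=\{w\in\mathbb R^e\times\{0\}:D^2H(0)w=0\}.
$$

In the next lemma all limits are taken as $v\to0$ in $K\setminus\{0\}$.

LEMMA 3.2. (a) *For $2\le r\le N$, the set of $H$ with $\limsup H(v)/\|v\|^r=0$ has codimension at least $r-1$ in $\mathcal H$.*

(b) *The set of $H$ with $\dim R(H)=c$ has codimension at least $c$ in $\mathcal H$.*

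(c) *Let $2a+1\le N$. Consider the pairs $(H,g)$ such that $\dim R(H)=c$,*

$$
\limsup H(v)/\|v\|^{2a+1}\le0,
\tag{3.1}
$$

*and, along some sequence,*

$$
H(v)=o(\|v\|^{2a}),\qquad g(v)=o(\|v\|^a).
\tag{3.2}
$$

*They form a set of codimension at least $3a-1+c$ in $\mathcal H\times\mathcal G$.*

PROOF. In (a) take a sequence realizing the upper limit, and in (c) take the sequence in (3.2). We may suppose that $v/\|v\|\to w$. Select a coordinate $s$ which does not vanish at $w$, choosing a sign-constrained one if possible. After reversing a free coordinate if necessary, $s>0$ and $s\asymp\|v\|$ along the sequence. There are finitely many such selections, so it suffices to treat one. Write $v=(s,\sigma)$.

(a) Suppose that $H$ and $H+\phi(s)$ both belong to the set, for the same selection, where $\phi$ is a nonzero linear combination of $s^2,\dots,s^r$. Interchanging them if necessary, we may suppose that the lowest nonzero coefficient of $\phi$ is positive. Along the sequence belonging to $H$, the ratio $(H+\phi)/\|v\|^r$ then has a positive lower limit, a contradiction. So the other coefficients of $H$ determine those of $s^2,\dots,s^r$.

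(b) The symmetric matrices vanishing on a given $c$-dimensional subspace of $\mathbb R^m$ have codimension $c(m-c)+c(c+1)/2$. Such subspaces depend on $c(m-c)$ parameters, and $c(c+1)/2\ge c$.

(c) Decompose

$$
H(s,\sigma)=\phi(s)+P(s)\cdot\sigma+H^\flat(s,\sigma),\qquad g(s,\sigma)=G(s)+g^\flat(s,\sigma).
$$

Here $\phi(s)=H(s,0)$, the polynomials $P$ and $G$ involve only the powers $s,\dots,s^a$, and $H^\flat$, $g^\flat$ collect all the remaining monomials. By the argument in (a), $H^\flat$ and $P$ determine the coefficients of $s^2,\dots,s^{2a}$ in $\phi$. This gives $2a-1$ conditions.

We next restrict $(P,G)$ for fixed $(H^\flat,g^\flat)$. After passing to a subsequence, each component $\sigma_l$ has one of two properties: either $\partial H/\partial\sigma_l=o(s^a)$, or $\sigma_l$ is sign-constrained and $\sigma_l=o(s^a)$. Indeed, otherwise there is $\epsilon>0$ such that $|\partial H/\partial\sigma_l|\ge\epsilon s^a$ and $\sigma_l$ can be changed by $\epsilon s^a$ in either direction without leaving $K$. A change by $\pm\eta s^a$, with $\eta>0$ small and fixed, would then increase $H$ by at least $\eta\epsilon s^{2a}/2$. This contradicts (3.1) and (3.2).

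Let $I$ be the set of components with the second property. Setting them to zero changes $DH$ and $g$ by $o(s^a)$. Along the sequence, $(P(s),G(s))$ therefore lies within $o(s^a)$ of the set

$$
Z^I_s=\Big\{(P,G):\text{for some }\sigma\text{ with }\sigma_I=0,\ \ P_l=-\frac{\partial H^\flat}{\partial\sigma_l}(s,\sigma)\ (l\notin I),\ \ G=-g^\flat(s,\sigma)\Big\}.
$$

This subset of $\mathbb R^m$ has dimension at most $(m-1-|I|)+|I|=m-1$. Apply Lemma 3.1 to the union over all $I$. Each of the $a$ successive coefficients of $(P,G)$ is confined to a set of dimension at most $m-1$, which gives $a$ more conditions.

It remains to find $c$ further conditions when $c\ge1$. Let $R'=R(H)\cap\{s=0\}$ and $c'=\dim R'$, so that $c'\ge c-1$.

Suppose first that $c'\ge1$. The Hessian of $H^\flat(0,\cdot)=H(0,\cdot)$ at $0$ vanishes on $R'$. So does its cubic part, by (3.1) and because the subspace $R'$ lies in $K$. By the count in (b), with one additional linear condition, $H^\flat$ lies in a set of codimension at least $c'+1\ge c$.

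Suppose now that $c'=0$, so that $c=1$. Then $s$ is a free coordinate, and by our selection rule $w\in\mathbb R^e\times\{0\}$. The quadratic form of $D^2H(0)$ is nonpositive on $K$ and vanishes at $w$. Evaluating it at $\pm w+\epsilon v$, with $v\in K$ and $\epsilon\to0^+$, shows that $D^2H(0)w=0$. Also $Dg(0)w=0$ by (3.2). We distinguish two cases.

If $b\ge1$, rescale $w$ to $(1,\omega)$. The coefficient of $s$ in $(P,G)$ equals

$$
-\big(D^2_{\sigma\sigma}H^\flat(0)\,\omega,\ D_\sigma g^\flat(0)\,\omega\big).
$$

The vector $\omega$ ranges over a space of dimension $e-1\le m-2$. This improves the bound from Lemma 3.1 by one.

If $b=0$, then $D^2H(0)$ is negative semidefinite, and $c'=0$ means that $D^2_{\sigma\sigma}H(0)$ is negative definite. The local maximum of $H(s,\cdot)$ is attained at a point $\sigma=O(s)$. Its value is $\phi(s)+\phi^\flat(s)$, where $\phi^\flat$ is smooth and depends only on $H^\flat$ and $P$. By (3.1) and (3.2), the Taylor coefficients of $\phi+\phi^\flat$ vanish up to order $2a$. Since (3.1) applies to both signs of $s$, the coefficient of order $2a+1$ vanishes as well. This determines one more coefficient of $\phi$. $\square$

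Let us now make the notion of genericity precise. Put $N=n+4k+4$ and consider the perturbed data

$$
f(x,u)+\zeta\cdot x,\qquad h(x,u,\tau)+Q_0(\tau)+\sum_{l=1}^nx_lQ_l(\tau),
\tag{3.3}
$$

where $\zeta\in\mathbb R^n$ and the $Q_l$ are polynomials of degree at most $(n+k+1)(N+1)$. We call a property *generic* if both of the following are true.

- It holds for a residual set of pairs $(f,h)$ in the Whitney $C^\infty$ topology.
- For every pair $(f,h)$, it holds for Lebesgue almost all perturbations (3.3).

The perturbations (3.3) are affine in $x$. The second statement is thus also meaningful within the classes of linear and of convex programs.

Fix a finite atlas of $T$. A *type* consists of a number $p\le n+k+1$ and, for each $i\le p$, a chart, an open face of that chart of dimension $e_i$, and a choice of $b_i$ of the sign-constrained coordinates along that face. There are finitely many types. For a given type let $\Omega$ be the manifold of points $(x,u,\tau_1,\dots,\tau_p)$ with distinct $\tau_i$ in the specified faces. Its dimension is $n+k+\sum e_i$.

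Define the *jet mapping* $\mathcal J$ on $\Omega$ as follows. It assigns to a point the vector $\nabla f(x,u)$ and the Taylor polynomials $H_i$ and $A_i$ of degree $N$ of $h(x,u,\cdot)$ and $\nabla h(x,u,\cdot)$ at $\tau_i$, in the $e_i+b_i$ chosen coordinates. The next lemma is a variant of the multijet transversality theorem (Golubitsky and Guillemin 1973).

LEMMA 3.3. *Let $Z$ be a semialgebraic set of jets of codimension at least $n+\sum e_i+\kappa$. Then, generically, $\mathcal J^{-1}(Z)$ is a finite union of manifolds of dimension at most $k-\kappa$. In particular it is empty if $\kappa>k$.*

PROOF. By Hermite interpolation, at each point of $\Omega$ the jet of (3.3) is a surjective affine function of $(\zeta,Q_0,\dots,Q_n)$. Partition $Z$ into finitely many manifolds. By the parametric transversality theorem, $\mathcal J$ is transversal to all of them for almost all perturbations. Transversality gives the dimension bound.

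To obtain a residual set, exhaust $\Omega$ and the manifolds in $Z$ by countably many compact sets. Transversality relative to a pair of such compact sets is an open condition. It is dense, because the perturbation in (3.3) may be multiplied by a cutoff function of $(x,u)$. $\square$

The main result of the paper is as follows.

THEOREM 3.1. *Generically, Assumption F holds at every feasible point of every program $(P_u)$, and there are sets $\Sigma_a\subset\mathbb R^k$, $a=1,2,\dots$, with the following properties.*

(i) *The set $\Sigma_a$ has Hausdorff dimension at most $k-3a$ if $k\ge3a$, and is empty if $k<3a$.*

(ii) *Let $u_0\notin\Sigma_a$, and let $x_0$ be a locally optimal solution of $(P_{u_0})$ satisfying (2.1). Then $x_0$ is stable of order $a/(2a-1)$. That is, optimal solutions converging to $x_0$ satisfy (1.1) as $u\to u_0$ through the directions in which Assumption B holds, and through all directions if Assumption Q holds.*

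*In particular, (ii) applies at every $u_0$ with $a=\lfloor k/3\rfloor+1$.*

PROOF. Since $\gamma_a$ decreases with $a$, it suffices to consider $a\le\lfloor k/3\rfloor+1$. Then $4a\le N$. We apply Lemma 3.3 to finitely many sets of jets.

At an active index of a feasible point we have $H_i(0)=0$ and $DH_i(0)=0$. These are $1+e_i+b_i$ conditions. Lemma 3.3, with $p=n+k+1$ and $\kappa=k+1$, shows that generically no feasible point has more than $n+k$ active indices.

Put $q=n+k+1$. Suppose that at some active index there is no $\alpha>0$ such that $H_i(v)\le-\alpha\|v\|^q$ near $0$ in $K_i$. Then Lemma 3.2(a) gives $q-1$ further conditions, so Lemma 3.3 with $p=1$ excludes this too. Since $h$ decreases linearly in the coordinates that were set to zero, Assumption F holds everywhere.

Now suppose that $x_0$ satisfies (2.1) and is not stable of order $\gamma_a$. Apply Theorem 2.1, retain only the indices in $J$, and let $p=|J|$. Whatever the other jets are, the relation $\nabla f\in X_J$ imposes at least $n-p$ conditions on $\nabla f$.

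In case (α), Lemma 3.2(a) shows that the jet lies in a set of codimension at least

$$
(n-p)+\sum_i(1+e_i)+(4a-1)\ \ge\ n+\sum_ie_i+3a .
$$

In case (β), fix the numbers $c_i=\dim R(H_i)$ and note that $\dim N_i=b_i+c_i$. Fix also the unit vector $y$ for the moment, and split $A_i=g_iy+A_i^\perp$, where $g_i=y\cdot A_i$. The relations $H_i(0)=0$, $DH_i(0)=0$ and $g_i(0)=0$ hold for all $i\in J$. Apply Lemma 3.2(c) at the index given by Theorem 2.1(ii), where (3.1) follows from feasibility of $x_0$. Apply Lemma 3.2(b) at the other indices. The polynomials $(H_i,g_i)$ then lie in a set of codimension at least

$$
\sum_i(2+e_i+b_i+c_i)+3a-1 .
\tag{3.4}
$$

Given these polynomials, (β) implies that

$$
\sum_i\big(\alpha_iA_i^\perp(0)+DA_i^\perp(0)w_i\big)=0
$$

for some nonzero $(\alpha,w)\in\mathbb R^p\times\prod N_i$. For fixed $(\alpha,w)$ these are $n-1$ independent linear conditions on the $A_i^\perp$. They depend only on the line through $(\alpha,w)$. The $A_i^\perp$ therefore lie in a set of codimension at least

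$$
(n-1)-\Big(p+\sum_i(b_i+c_i)-1\Big).
\tag{3.5}
$$

Add (3.4), (3.5) and the $n-p$ conditions on $\nabla f$, and subtract $n-1$ for the choice of $y$. The result is again $n+\sum e_i+3a$.

By Lemma 3.3, the points $(x_0,u_0,(\tau_i)_{i\in J})$ arising in either case lie in finitely many manifolds of dimension at most $k-3a$. Take for $\Sigma_a$ the union of their projections to $\mathbb R^k$. $\square$

Suppose, for example, that $\nabla^2f$ is positive definite, that $h$ is convex in $x$, and that the Slater condition holds. Then (2.1) holds and every direction is admissible. Solutions of such programs need not be directionally differentiable in general (cf. Shapiro 1994b). Generically this defect is also confined to codimension three.

COROLLARY 3.1. *In the setting of Theorem 3.1(ii), let $u_0\notin\Sigma_1$, and suppose that $\nabla^2L(x_0,\lambda,u_0)$ is positive definite for every $\lambda\in\Lambda_0$. If $\bar x(t)$ is an optimal solution of $(P_{u_0+td})$ converging to $x_0$, then $(\bar x(t)-x_0)/t$ has a limit as $t\to0^+$.*

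PROOF. Normalize as in §2. Let $\hat x(t)$ be a semialgebraic selection of solutions of $(\hat P^0_{td})$, and put $\eta=\|\bar x\|+\|\hat x\|+t$. For small $t$, the Lagrangian of the model, formed with the multipliers of $\hat x(t)$, is uniformly strongly convex near $0$. Hence there is $\alpha>0$ such that feasible points $x$ of the model near $0$ satisfy

$$
\hat f(x,td)\ge\hat f(\hat x,td)+\alpha\|x-\hat x\|^2 .
$$

As in Lemma 2.1, there is such a point $x=\bar x+O(\eta^3)$ with $\hat f(x,td)\le\hat f(\hat x,td)+O(\eta^3)$. Thus $\bar x-\hat x=O(\eta^{3/2})$. Theorem 3.1 gives $\bar x=O(t)$, and therefore $\eta=O(t)$. The bounded semialgebraic function $\hat x(t)/t$ converges, and $\bar x(t)/t$ has the same limit. $\square$

**4. Sharpness of the codimensions and exponents.** Let $n\ge2$, $\dim T\ge1$, $a\ge1$ and $k\ge3a$. Put $j=a+1$. Write $x=(\xi,z)$ with $z\in\mathbb R^{n-1}$, and define

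$$
f^*(x,u)=\tfrac12\|x\|^2+z_1+\dots+z_{n-1}.
$$

Choose distinct interior points $\tau_1,\dots,\tau_{n-1}$ of the manifold $T$. In coordinates $(s,\sigma)$ centered at $\tau_1$, with $s$ scalar, put

$$
h^*=-s^{2j}-\|\sigma\|^2+\sum_{l=1}^{2a}u_ls^l+\xi\Big(s^j+\sum_{l=1}^{a}u_{2a+l}s^l\Big)-z_1 .
$$

In coordinates $v$ centered at $\tau_i$, $i\ge2$, put $h^*=-\|v\|^2-z_i$. Join these functions to the constant $-1$ by cutoff functions of $\tau$ which have disjoint supports and equal one near the $\tau_i$. Then $h^*$ is affine in $x$, and $h^*(0,0,\cdot)$ is negative except at the points $\tau_i$. In this section optimality is understood relative to the ball $\|x\|\le1$.

THEOREM 4.1. *Let $(f,h)$ be sufficiently $C^\infty$-close to $(f^*,h^*)$ on the compact set $\{\|x\|\le1,\ \|u\|\le1\}\times T$. Then there is a nonempty submanifold $\Gamma\subset\mathbb R^k$ of dimension $k-3a$ with the following property. For $u_0\in\Gamma$ the program $(P_{u_0})$ has a unique optimal solution $x_0$. It satisfies (2.1), Assumption Q, and Assumption B in every direction. For $d=(1,0,\dots,0)$, the optimal solutions $\bar x(t)$ of $(P_{u_0+td})$ satisfy*

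$$
\|\bar x(t)-x_0\|\asymp t^{(a+1)/(2a+1)}\qquad\text{as }t\to0^+.
$$

PROOF. Near $\tau_1$ the function $h$ is strongly concave in $\sigma$, and near the other $\tau_i$ it is strongly concave in $v$. Maximizing over these variables, we can describe the feasible sets near $(x,u)=0$ by smooth inequalities

$$
g(x,u,s)\le0\quad(|s|\le r_0),\qquad m_i(x,u)\le0\quad(i=2,\dots,n-1).
$$

The functions $g$ and $m_i$ depend continuously on $h$. For $h^*$ they are obtained by setting $\sigma=0$ and $v=0$.

With $y=(1,\eta)$, $\eta\in\mathbb R^{n-1}$, consider the system

$$
\partial_s^lg=0\quad(0\le l\le2j-1),\qquad m_i=0\quad(i\ge2),
\tag{4.1}
$$

$$
y\cdot\nabla\partial_s^lg=0\quad(0\le l\le j-1),\qquad y\cdot\nabla m_i=0\quad(i\ge2),
\tag{4.2}
$$

$$
\nabla f+\lambda_1\nabla g+\sum_{i\ge2}\lambda_i\nabla m_i=0 .
\tag{4.3}
$$

It consists of $3n+3a-1$ equations in the same number of unknowns $(x,s,\lambda,\eta,u_1,\dots,u_{3a})$. For $(f^*,h^*)$ it is solved by $\lambda=(1,\dots,1)$ with all other unknowns zero.

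The Jacobian at this solution is nonsingular. Indeed, in the homogeneous linearized system the increments vanish in the following order:

1. that of $s$, by (4.1) with $l=2j-1$;
2. that of $\xi$, by the first component of (4.3);
3. those of $z$ and $u_1,\dots,u_{2a}$, by the rest of (4.1);
4. that of $\lambda$, by the rest of (4.3);
5. those of $\eta$ and $u_{2a+1},\dots,u_{3a}$, by (4.2).

By the implicit function theorem, the system has a nearby solution for all nearby data and all small $(u_{3a+1},\dots,u_k)$. The resulting parameter values form a smooth graph $\Gamma$ of dimension $k-3a$.

Fix $u_0\in\Gamma$ and translate the corresponding point $(x_0,u_0,s_0)$ to the origin. By (4.1) and (4.2),

$$
G(s):=g(0,0,s)=-\kappa(s)s^{2j},\qquad Y(s):=y\cdot\nabla g(0,0,s)=\tilde\kappa(s)s^j,
$$

where $\kappa$ and $\tilde\kappa$ are smooth and uniformly close to $1$. Thus $x_0$ is feasible, it has $n-1$ active indices, and Assumption F holds with $q=2j$. The active gradients are linearly independent, and the multipliers in (4.3) are positive. The Hessian of the Lagrangian is close to the identity on the whole ball. Hence $x_0$ is the unique optimal solution, and (2.1) and Assumptions B and Q hold. By compactness and (2.1), $\bar x(t)\to x_0$.

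Put $r=t^{1/(2j-1)}$. Theorem 2.1, with $j$ in place of $a$, gives $\|\bar x(t)\|\lesssim r^j$. It remains to rule out that $\|\bar x(t)\|=o(r^j)$ along some sequence $t\to0^+$.

Suppose that this happens, and write $\bar x=\xi y+(0,\zeta)$. Then $\xi=o(r^j)$ and $\|\bar x\|^2=o(t)$. Consequently

$$
g(\bar x,td,s)=G(s)+\xi Y(s)+Z(s)+o(t),
\tag{4.4}
$$

where

$$
Z(s)=\zeta\cdot\nabla_zg(0,0,s)+t\,\partial_{u_1}g(0,0,s).
$$

The remainder in (4.4) and its derivative in $s$ are $o(t)$ uniformly in $s$.

The total multiplier of $\bar x(t)$ near the $i$th active index converges to $\lambda_i>0$. Hence $\max_sg(\bar x,td,s)=0$ and $m_i(\bar x,td)=0$. The maximizers $s$ tend to $0$. The function $G+\xi Y$ vanishes at $s=0$ and is at most $O(\xi^2)=o(t)$. Therefore

$$
Z(0)=o(t+\|\zeta\|),\qquad\zeta\cdot\nabla_zm_i(0,0)+t\,\partial_{u_1}m_i(0,0)=o(t).
$$

In these $n-1$ relations the matrix multiplying $\zeta$ is close to minus the identity, and the coefficients of $t$ are close to zero. Thus $\|\zeta\|\le t$ for small $t$. Since $\partial_s\nabla_zg$ is close to $0$ and $\partial_s\partial_{u_1}g$ is close to $1$, it follows that $t/2\le Z'(s)\le2t$.

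Differentiate (4.4) at any maximizer $s$ and divide by $t=r^{2j-1}$. This gives

$$
\big(2j\kappa(0)+o(1)\big)(s/r)^{2j-1}+o(1)\,|s/r|^{j-1}=Z'(s)/t+o(1).
$$

So all maximizers are positive and satisfy $s\asymp r$. At each of them $Y(s)$ is positive and $Y(s)\asymp r^j$.

Finally, take the scalar product of $y$ with the first-order optimality condition at $\bar x(t)$. By (4.2) and (4.3), $y$ is orthogonal to $\nabla f(0,0)$ and to all $\nabla m_i(0,0)$. We obtain

$$
\sum_l\mu_lY(s_l)=O(\|\bar x\|+t)=o(r^j),
$$

where the $s_l$ are maximizers, $\mu_l\ge0$ and $\sum_l\mu_l\to\lambda_1>0$. This is a contradiction. $\square$

The pairs covered by Theorem 4.1 form an open set in the Whitney topology, and they include all small perturbations (3.3) of $(f^*,h^*)$. For such pairs $\Sigma_a$ must contain $\Gamma$, because $(a+1)/(2a+1)<\gamma_a$. Hence, for $n\ge2$ and $\dim T\ge1$, the bound $k-3a$ in Theorem 3.1 is sharp under either notion of genericity. For $k\ge3$, the choice $a=\lfloor k/3\rfloor$ shows that the exponent $(\lfloor k/3\rfloor+1)/(2\lfloor k/3\rfloor+1)$ is attained. In these dimensions, the constraint qualification and the second-order conditions generically imply Lipschitzian stability at every parameter value if and only if $k\le2$.
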